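# Limits of Guaranteed-Reaching-Time Sets in Saturated Unit-Vector Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the set of initial conditions with a guaranteed reaching time can be enlarged for the system $\dot\sigma=B\,\mathrm{sat}(K\sigma/\|\sigma\|)$ with $n$ states and $B$ of full row rank. Losses are measured against time-optimal control. For every known $B$, any certificate based on the generalized sector condition loses a factor of at least $\sqrt{2n/(\pi e)}$ in volume radius. In contrast, a saturating gain computed by one convex program loses at most an absolute constant (840, not optimized). For polytopic uncertainty in nonnegative actuator gains and $n\ge3$, designs with a parameter-independent Lyapunov function of any form have a worst-case loss of exactly $\sqrt n$ in the sense of set inclusion. When these actuator gains are constant in time, the actual loss can be reduced to $2n^{1/4}-1+\varepsilon$. For an underwater vehicle model, we give a gain whose worst-case reaching time is optimal from every state.

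## I. Introduction

Unit-vector control (UVC) gives finite-time convergence with a single matrix gain. Design conditions in the form of linear matrix inequalities (LMIs) are available for polytopic plants, both for UVC [2] and for the super-twisting algorithm [3]. Vitório et al. [1] added saturating actuators by means of the generalized sector condition [4], and maximized a set of initial conditions with a prescribed reaching time. They did not compare this set with the largest one that the actuators allow.

For linear feedback, synthesis by the circle criterion is known to certify no more than a design that avoids saturation [5]. High gains of the form $-kB^\top P$ are also classical [6], but their usual guarantee is an ellipsoid. As $k\to\infty$, such a gain turns the driftless plant of [1] into the gradient flow of a norm. The general extinction-time bound for these flows [7, Thm. 2.2] again gives an ellipsoid, and their time-optimality is known only for special norms [8]. To our knowledge, no guarantee with a dimension-free loss is available for arbitrary over-actuated plants.

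Two questions therefore remain. *(i)* How much does the sector condition discard, and can UVC recover it? *(ii)* Under uncertainty, how much can be gained from better Lyapunov functions? Our contributions are as follows.

- For every known plant, sector certificates lose a factor of order at least $\sqrt n$ in volume radius, while an explicit gain loses at most a constant (Theorems 1 and 2).
- For uncertain nonnegative actuator gains and $n\ge3$, we construct plants on which no UVC gain and no common Lyapunov function improve on an ellipsoid by more than $\varepsilon$. The worst-case inclusion loss is exactly $\sqrt n$, whereas it is $1$ for $n\le2$ (Theorem 3).
- For the same class with constant parameters, the actual inclusion loss is at most $2n^{1/4}-1+\varepsilon$ (Theorem 4).

The proof of Theorem 2 uses Lewis' position [10], Gordon's inequality [11], and the Borsuk–Ulam–Crofton method for waist inequalities described in [12]. Theorem 3 uses the Blaschke–Kakutani characterization of ellipsoids [14].

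**Outline.** Section II defines the benchmark and the certificates. Section III proves the bounds. Section IV works out two examples, and Section V lists what remains open.

**Notation.** The Euclidean and spectral norms are $\|\cdot\|$, and $\|\cdot\|_F$ is the Frobenius norm. The unit ball $\mathbb B\subset\mathbb R^n$ has volume $\omega_n\le(2\pi e/n)^{n/2}$, and $\nu$ is the uniform probability on its boundary $\mathbb S$. By volume radius we mean $\mathrm{vol}^{1/n}$. For $P\succ0$, $\|x\|_P=(x^\top Px)^{1/2}$ and $\mathcal E_P=\{x:\|x\|_P\le1\}$. The coordinate vectors are $e_i$, and $\mathbf 1$ is the all-ones vector.

## II. Problem Formulation

We consider the closed loop of [1],

$$\dot\sigma=B\,\mathrm{sat}(K\phi(\sigma)),\qquad \phi(\sigma)=\sigma/\|\sigma\|,\tag{1}$$

where $B$ lies in a polytope $\mathcal B\subset\mathbb R^{n\times m}$ of matrices of full row rank. The saturation levels are scaled to $1$. Solutions are unique away from the origin and are stopped when they reach it.

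Let $\Omega(K)$ be the set of states that reach the origin by time $1$ for every constant $B\in\mathcal B$. Let $\Omega_{\rm sw}(K)$ be the set of those that do so for every piecewise constant $B(t)\in\mathcal B$. By homogeneity, a reaching time $\rho$ multiplies both sets by $\rho$, so we take $\rho=1$.

The admissible velocities form the zonotope $\mathcal Z_B=B[-1,1]^m$, with support function $h_B(y)=\|B^\top y\|_1$. Hence

$$\Omega_{\rm sw}(K)\subset\Omega(K)\subset\mathcal Z:=\bigcap_{B\in\mathcal B}\mathcal Z_B,$$

and no controller can guarantee more than $\mathcal Z$.

Let $V$ be continuous and positive definite. We distinguish two ways in which it can certify the set $\{V\le1\}$.

- $V$ is a *common certificate* if, for each $B\in\mathcal B$, solutions starting in $\{V\le1\}$ satisfy $V(\sigma(t))\le V(\sigma(0))-t$ until they reach the origin. Then $\{V\le1\}\subset\Omega_{\rm sw}(K)$.
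- $V$ is a *sector certificate* if it is $C^1$ away from the origin and there are a diagonal $U\succ0$ and a matrix $L$ with the following properties. The rows of $K-L$ have norm at most $1$, and for all $B\in\mathcal B$, all nonzero $\sigma\in\{V\le1\}$ and all $\psi\in\mathbb R^m$,

$$\psi^\top U(\psi-L\phi(\sigma))\le0\ \Longrightarrow\ \nabla V(\sigma)^\top B(K\phi(\sigma)-\psi)\le-1.\tag{2}$$

Sector certificates formalize the argument of [1], with $V$ arbitrary. The row bound is the hypothesis of the sector lemma [4], since $\phi$ takes every value in $\mathbb S$ near the origin. The LMIs printed in [1] do not always enforce this bound, and Example 2 shows that it cannot be dropped.

We say that the plant has *uncertain actuator gains* if

$$\mathcal B=\{\Psi\,\mathrm{diag}(g):g\in\mathcal G\},\tag{3}$$

where $\mathcal G\subset\mathbb R^m_{\ge0}$ is a polytope and $\Psi$ has known nonzero columns $v_\ell$. This class contains the known plants and the vehicle model of [1].

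For (3), the benchmark $\mathcal Z$ can be approached by static feedback. Take a smooth, strictly convex norm $V$ with

$$(1+\varepsilon)^{-1}\mathcal Z\subset\{V\le1\}\subset\mathcal Z.\tag{4}$$

Then $h_B(\nabla V)\ge\nabla V^\top\sigma/V=1$. Since

$$a\,\mathrm{sat}(a/s)\ge|a|-s\qquad(a\in\mathbb R,\ s>0),\tag{5}$$

the input $-\mathrm{sat}(k\Psi^\top\nabla V)$ gives $\dot V\le-1+\|g\|_1/k$. Any loss found below is thus due to the UVC law or to its certificate.

**Problem 1.** Determine how close to $\mathcal Z$, in volume and in inclusion, the certified sets and the actual set $\Omega(K)$ can be made.

## III. Main Results

### A. Preliminary results

**Lemma 1.** For a plant (3), let $\mathcal E_P\subset\mathcal Z$ and $K=-k\Psi^\top P$ with $k>0$. Put
$$\delta=\frac{\max_{g\in\mathcal G}\|g\|_1}{k\sqrt{\lambda_{\min}(P)}}.$$
Then, for every $B\in\mathcal B$, the solutions of (1) satisfy

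$$\sigma^\top P\dot\sigma\le-(1-\delta)h_B(P\sigma),\qquad h_B(P\sigma)\ge\|\sigma\|_P.\tag{6}$$

*Proof.* The second inequality follows from $\mathcal E_P\subset\mathcal Z_B$. Apply (5) with $a=v_\ell^\top P\sigma$ and $s=\|\sigma\|/k$, and sum with weights $g_\ell$. This gives $\sigma^\top P\dot\sigma\le-h_B(P\sigma)+\delta\|\sigma\|_P$, and the first inequality follows. ∎

The next lemma collects known facts; see [9] and [7, Props. 2.3 and 2.4]. Oddness and scaling follow from uniqueness.

**Lemma 2.** Let $h$ be a norm on $\mathbb R^n$. The inclusion $\dot x\in-\partial h(x)$ has a unique solution $x(t)=\Phi_t(x_0)$ for $t\ge0$.

1. Each $\Phi_t$ is odd and 1-Lipschitz, and $\Phi_{st}(sx_0)=s\Phi_t(x_0)$ for $s>0$.
2. For almost all $t$, $x^\top\dot x=-h(x)$ and $|y^\top\dot x|\le h(y)$ for all $y$.
3. While $x\ne0$, the speed $\lambda(t)=-\frac{d}{dt}\|x\|=h(x)/\|x\|$ is nonincreasing.

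We will apply it to norms of the form

$$h(y)=\sum_\ell c_\ell|\theta_\ell^\top y|,\qquad\sum_\ell c_\ell\theta_\ell\theta_\ell^\top=I,\tag{7}$$

with $c_\ell>0$ and $\theta_\ell\in\mathbb S$. Here $\sum_\ell c_\ell=n$ and $\|y\|^2=\sum_\ell c_\ell(\theta_\ell^\top y)^2$, so

$$\|y\|\le h(y)\le\sqrt n\,\|y\|.\tag{8}$$

The following estimate of Kashin type, obtained by a standard Gaussian-width argument, shows that a few linear measurements detect every slowly converging state.

**Lemma 3.** Assume (7). For each integer $d\ge1$ there is $A\in\mathbb R^{d\times n}$ with $\|A\|_F\le4\sqrt n$ such that
$$h(y)\le\frac{d}{9\sqrt n}\|y\|\ \Longrightarrow\ \|y\|\le\|Ay\|.$$

*Proof.* Let $r=d/(9\sqrt n)$ and $\mathcal S=\{y\in\mathbb S:h(y)\le r\}$. We may assume that $\mathcal S$ is nonempty. Let $\xi$ be a standard Gaussian vector. For $\tau>0$, write
$$\theta_\ell^\top\xi=\tau\,\mathrm{sat}(\theta_\ell^\top\xi/\tau)+\zeta_\ell,\qquad|\zeta_\ell|\le(\theta_\ell^\top\xi)^2/(4\tau).$$
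For $y\in\mathcal S$, (7) and the Cauchy–Schwarz inequality give
$$\xi^\top y=\sum_\ell c_\ell(\theta_\ell^\top\xi)(\theta_\ell^\top y)\le\tau r+\Big(\sum_\ell c_\ell\zeta_\ell^2\Big)^{1/2}.$$
Thus $w:=\mathbb E\max_{\mathcal S}\xi^\top y\le\tau r+\sqrt{3n}/(4\tau)$. Optimizing $\tau$ yields $w\le(r\sqrt{3n})^{1/2}<0.44\sqrt d$.

For a $d\times n$ standard Gaussian matrix $G$, Gordon's inequality [11] states that $\mathbb E\min_{\mathcal S}\|Gy\|\ge d/\sqrt{d+1}-w$. Since $d/\sqrt{d+1}>0.7\sqrt d$,
$$\mathbb E\min_{y\in\mathcal S}\|Gy\|>\frac{\sqrt d}{4}\ge\frac{\mathbb E\|G\|_F}{4\sqrt n}.$$
Some realization therefore has $\min_{\mathcal S}\|Gy\|>\|G\|_F/(4\sqrt n)$. Take $A=4\sqrt n\,G/\|G\|_F$. ∎

The last lemma is a Gaussian version of the Borsuk–Ulam–Crofton argument.

**Lemma 4.** Let $F:\mathbb R^n\to\mathbb R^d$ be odd, with $1\le d<n$, and let its $i$-th component be $\kappa_i$-Lipschitz. Then $E=\{y\in\mathbb S:\|F(y)\|\le1\}$ satisfies
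$$\nu(E)\ge(2\pi n)^{-1/2}e^{-n/2}\prod_i(1+16\kappa_i^2)^{-1/2}.$$

*Proof.* Adding zero components, we may assume $d=n-1$. We may also assume that $F$ is smooth. Indeed, convolution with an even mollifier preserves the hypotheses and approximates $F$ uniformly, and the sets $\{y\in\mathbb S:\|F(y)\|\le1+\eta\}$ decrease to $E$ as $\eta\downarrow0$.

Let $G$ be an $(n-1)\times n$ standard Gaussian matrix, and set $X(y)=Gy-4\sqrt nF(y)$ on $\mathbb S$. By the Borsuk–Ulam theorem, $X$ has a pair of antipodal zeros. Since $\mathbb E\|G\|\le2\sqrt n$, the event $\|G\|\le4\sqrt n$ has probability at least $1/2$. On this event, all zeros lie in $E$. So the expected number of zeros in $E$ is at least $1$.

The field $X$ is smooth and Gaussian, and $X(y)$ has identity covariance. Its zeros are almost surely nondegenerate, by the parametric Sard theorem. The Kac–Rice formula [13, Thm. 6.2] therefore expresses the expected number of zeros in $E$ as
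$$\int_E p_{X(y)}(0)\;\mathbb E\big[\,|\det DX(y)|\ \big|\ X(y)=0\big]\,dy,$$
where $dy$ is surface measure and $DX(y)$ acts on $y^\perp$.

The density $p_{X(y)}(0)$ is at most $(2\pi)^{-(n-1)/2}$. The conditioning has no effect, because $Gy$ is independent of $G|_{y^\perp}$. The rows of $DX(y)$ are independent, with mean squared norms at most $n(1+16\kappa_i^2)$. Hadamard's inequality now gives
$$1\le n\omega_n\,\nu(E)\Big(\frac n{2\pi}\Big)^{(n-1)/2}\prod_i(1+16\kappa_i^2)^{1/2}.$$
The claim follows from $\omega_n\le(2\pi e/n)^{n/2}$. ∎

### B. The limit of the sector condition

**Theorem 1.** For any $\mathcal B$ and $K$, every sector certificate satisfies
$$\mathrm{vol}\{V\le1\}\le\frac{\omega_n}{2^n}\,\mathrm{vol}\,\mathcal Z_B\le\Big(\frac{\pi e}{2n}\Big)^{n/2}\mathrm{vol}\,\mathcal Z_B\qquad\forall B\in\mathcal B.$$
The first inequality is attained for $\mathcal B=\{I\}$.

*Proof.* As in [5], we reduce to a gain that does not saturate. Put $H=K-L$. The choice $\psi=L\phi(\sigma)$ in (2) shows that solutions of $\dot\sigma=BH\phi(\sigma)$ starting in $\{V\le1\}$ reach the origin at some time $T\le1$. Hence
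$$\sigma(0)=-BH\int_0^T\phi(\sigma)\,dt\in BH\,\mathbb B.$$

For an $n$-element set $J$ of actuators, let $B_J$ and $H_J$ contain the corresponding columns and rows. The row bound gives $|\det H_J|\le1$. By the Cauchy–Binet formula and the volume formula for zonotopes [15],
$$|\det BH|\le\sum_J|\det B_J|=2^{-n}\mathrm{vol}\,\mathcal Z_B.$$
This proves the bound. Equality holds for $B=I$, $K=-I$, $L=0$ and $V=\|\sigma\|$. ∎

### C. A design with dimension-free loss for known plants

Let $\mathcal B=\{B\}$, where $B$ has nonzero columns $b_\ell$. Solve the convex program

$$\max_{W\succ0}\ \log\det W\quad\text{subject to}\quad\sum_\ell\|Wb_\ell\|\le n.\tag{9}$$

The maximum exists because the columns span $\mathbb R^n$. With $M=\sum_\ell b_\ell b_\ell^\top/\|Wb_\ell\|$, optimality gives $2W^{-1}=\alpha(WM+MW)$ for some $\alpha>0$. Uniqueness for this Lyapunov equation gives $\alpha WMW=I$. Taking traces and using the active constraint, we get $\alpha=1$. Hence the vectors $Wb_\ell=c_\ell\theta_\ell$ satisfy (7). This is Lewis' position [10].

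**Theorem 2.** Let $B$ be known, let $W$ solve (9), and let $K=-kB^\top W^2$ with $k\ge2nm/\lambda_{\min}(W)$. Then the origin of (1) is globally finite-time stable and
$$\mathrm{vol}\,\Omega(K)\ge840^{-n}\,\mathrm{vol}\,\mathcal Z.$$

By (8), the speed of convergence in the coordinates $W\sigma$ can fall from $\sqrt n$ to $1$. An ellipsoidal estimate assumes the lowest speed throughout. We instead find many trajectories that become slow only when they are already small, by measuring each trajectory at a sequence of times.

*Proof.* Use the coordinates $x=W\sigma$. The support function of $W\mathcal Z$ is the norm $h$ in (7), so $\mathbb B\subset W\mathcal Z\subset\sqrt n\,\mathbb B$. Lemma 1 applies with $\Psi=B$, $P=W^2$ and $\delta\le1/(2n)$, and gives global finite-time stability. Let $\Phi_t$ be the flow of Lemma 2.

*Step 1: the measurements.* For $j\ge0$, define
$$t_j=1-2^{-j},\qquad r_j=\frac{8^{-j}\sqrt n}{9},\qquad R_j=\frac{16^{-j}\sqrt n}{144}.$$
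For $j\ge1$ these satisfy

$$R_{j-1}=(t_j-t_{j-1})\,r_j.\tag{10}$$

Let $q$ be the number of indices $j\ge1$ with $r_j>1$. If $q=0$, put $E=\mathbb S$ and go to Step 2.

Otherwise $n>72^2$, and $8^{-j}n=9\sqrt n\,r_j>648$ for $1\le j\le q$. Thus $d_j=\lceil8^{-j}n\rceil\le1.01\cdot8^{-j}n$, and $\sum_jd_j<n$. Lemma 3 provides $A_j\in\mathbb R^{d_j\times n}$ with $\|A_j\|_F^2\le16n$ and

$$h(y)\le r_j\|y\|\ \Longrightarrow\ \|y\|\le\|A_jy\|.\tag{11}$$

Define the odd map
$$F(y)=\big(R_j^{-1}A_j\Phi_{t_j}(R_0y)\big)_{j=1}^q,$$
and let $E=\{y\in\mathbb S:\|F(y)\|\le1\}$.

A component in block $j$ has Lipschitz constant at most $16^j$ times the norm of the corresponding row of $A_j$. The average of $\kappa_i^2$ over this block is therefore at most $256^j\cdot16n/d_j\le16\cdot2048^j$. By concavity of the logarithm,
$$\sum_i\ln(1+16\kappa_i^2)\le1.01\,n\sum_{j\ge1}8^{-j}\ln(257\cdot2048^j)=1.01\,n\Big(\frac{\ln257}{7}+\frac{8\ln2048}{49}\Big)<2.06\,n.$$
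Since $n>72^2$, Lemma 4 gives

$$\nu(E)\ge(2\pi n)^{-1/2}e^{-1.53n}\ge5^{-n}.\tag{12}$$

*Step 2: reaching time of the limiting flow.* Let $x(t)=\Phi_t(R_0y)$ with $y\in E$. We show by induction that $\|x(t_j)\|\le R_j$ for $0\le j\le q$. This holds for $j=0$.

Suppose that it holds for $j-1$, and assume $x(t_j)\neq0$, since otherwise there is nothing to prove. The speed is nonincreasing, so
$$(t_j-t_{j-1})\lambda(t_j)\le\int_{t_{j-1}}^{t_j}\lambda(t)\,dt\le R_{j-1}.$$
By (10), $\lambda(t_j)\le r_j$. Then (11) and $y\in E$ give $\|x(t_j)\|\le\|A_jx(t_j)\|\le R_j$, which completes the induction.

Since $r_{q+1}\le1$, (10) gives $R_q\le t_{q+1}-t_q$. As $\lambda\ge1$, the state is zero by time $t_{q+1}<1$. By scaling, $\Phi_1$ vanishes on
$$\mathcal C=\{sy:y\in E,\ 0\le s\le R_0\}.$$
By (12), or trivially when $q=0$,

$$\mathrm{vol}\,\mathcal C=\nu(E)\,\omega_nR_0^n\ge720^{-n}\omega_nn^{n/2}\ge720^{-n}\,\mathrm{vol}(W\mathcal Z).\tag{13}$$

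*Step 3: the finite gain.* Let $x(t)=\Phi_t(x_0)$ with $x_0\in\mathcal C$. Let $z=W\sigma$ be the solution of (1) with $z(0)=x_0$. Then $\dot z\in W\mathcal Z$, and (6) gives $z^\top\dot z\le-(1-\delta)h(z)$. In particular, $\|z\|\le R_0$. By Lemma 2 and (8),
$$\frac12\frac d{dt}\|x-z\|^2\le-h(x)-(1-\delta)h(z)+h(x)+h(z)\le\delta\sqrt nR_0\le\frac1{288}.$$
Since $x(1)=0$, we get $\|z(1)\|\le1/12$. By (6), $\|z\|$ decreases at rate at least $1/2$, so $z$ reaches the origin by time $7/6$. Hence $\frac67\mathcal C\subset W\Omega(K)$, and (13) gives the result. ∎

For every known plant, Theorems 1 and 2 show that the volume radius of $\Omega(K)$ is at least $\sqrt{2n/(\pi e)}/840$ times that of any sector-certified set. The case $B=I$ shows that no improvement of higher order holds for all plants. With our constant, this comparison is informative only for very large $n$.

### D. The limit of common Lyapunov functions

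One may try to improve the method of [1] by dropping the sector condition and allowing a more general $V$. The next theorem gives the exact worst case of this approach for the class (3).

**Theorem 3.** Let $0<\varepsilon<1$. Put $\gamma_n=1$ for $n\le2$ and $\gamma_n=\sqrt n$ for $n\ge3$.

(a) Every plant (3) admits a gain $K$ and a common certificate $V$ with $\{V\le1\}\supset(\gamma_n+\varepsilon)^{-1}\mathcal Z$.

(b) For each $n\ge3$ there is a plant (3) with $\mathcal Z=[-1,1]^n$ such that, for every gain $K$,
$$(\sqrt n-\varepsilon)^{-1}\mathcal Z\not\subset\mathrm{co}\,\Omega_{\rm sw}(K)\quad\text{and}\quad\mathrm{vol}\,\mathrm{co}\,\Omega_{\rm sw}(K)\le(1+\varepsilon)\omega_n.$$

We use two classical results [14]. John's theorem states that a symmetric convex body $\mathcal Z\subset\mathbb R^n$ admits $P\succ0$ with

$$\mathcal E_P\subset\mathcal Z\subset\sqrt n\,\mathcal E_P.\tag{14}$$

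The Blaschke–Kakutani theorem states that a norm on $\mathbb R^n$, $n\ge3$, comes from an inner product if every hyperplane through the origin is the range of a linear projection of norm one.

*Proof of (a).* For $n\ne2$, take $P$ from (14) and $K=-k\Psi^\top P$. By Lemma 1, $\|\sigma\|_P/(1-\delta)$ is a common certificate for large $k$, and $\delta\to0$ as $k\to\infty$.

For $n=2$, take $V$ as in (4), with $\varepsilon/2$ in place of $\varepsilon$. By strict convexity, the odd function $v_\ell^\top\nabla V(\sigma)$ vanishes on exactly one line. It therefore has the sign of some linear form $a_\ell^\top\sigma$. Let the rows of $K$ be $-ka_\ell^\top$. Then
$$\dot V=-\sum_\ell g_\ell\,|v_\ell^\top\nabla V|\min\{1,k|a_\ell^\top\phi(\sigma)|\}.$$
By Dini's theorem, this tends to $-h_B(\nabla V)\le-1$ uniformly on $\mathbb S\times\mathcal G$. For large $k$, a multiple of $V$ by a factor close to $1$ is the required certificate. ∎

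*Proof of (b).* *Step 1: the plants.* Let $v_1,v_2,\dots$ be dense in the boundary of $[-1,1]^n$. Let $i(\ell)$ index an entry of $v_\ell$ of modulus $1$. The $j$-th plant has $\Psi=[I_n\ v_1\cdots v_j]$, and $\mathcal G\subset\mathbb R^n\times\mathbb R^j$ is the convex hull of

$$(\mathbf 1,0),\qquad\big(2(\mathbf 1-e_{i(\ell)}),\,e_\ell\big),\qquad(\mathbf 1,\,je_\ell),\qquad\ell=1,\dots,j.\tag{15}$$

At a point of the second kind, the actuator $v_\ell$ is indispensable. At a point of the third kind, it dominates the others.

The inequality $h_B(y)\ge\|y\|_1$ holds at all these points. For the second kind it reads $2\sum_{i\ne i(\ell)}|y_i|+|v_\ell^\top y|\ge\|y\|_1$, which follows from the triangle inequality. Since $h_B$ is linear in $g\ge0$, the inequality holds on all of $\mathcal G$. It is an equality at the first point, so $\mathcal Z=[-1,1]^n$.

*Step 2: a limit body.* Suppose that, for every $j$, some gain $K_j$ violates the conclusion for the $j$-th plant. Let $\mathcal S_j$ be the closure of $\Omega_{\rm sw}(K_j)$, a symmetric subset of the cube. Along a subsequence, $\mathcal S_j$ converges to a compact set $\mathcal S$ in the Hausdorff metric.

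The set $\mathcal D=\mathrm{co}\,\mathcal S$ either contains $(\sqrt n-\varepsilon)^{-1}\mathcal Z$ or has volume at least $(1+\varepsilon)\omega_n$. In both cases it is a symmetric convex body. Hence $\mathrm{co}\,\mathcal S_j\supset\eta\mathbb B$ for some $\eta>0$ and all large $j$ in the subsequence.

*Step 3: each actuator yields a projection.* Fix $\ell$, and let $-a_j^\top$ be the row of $K_j$ that drives $v_\ell$. At the second point in (15), $|\dot\sigma_{i(\ell)}|\le\|a_j\|$. Thus $|\sigma_{i(\ell)}|\le\|a_j\|$ on $\mathcal S_j$, and so $\|a_j\|\ge\eta$. Passing to a further subsequence, let $a_j/\|a_j\|\to a$. We claim that, for $s>0$,

$$x\in\mathcal S,\quad a^\top y>0\ \ \forall y\in[x,x-sv_\ell]\quad\Longrightarrow\quad x-sv_\ell\in\mathcal S.\tag{16}$$

To see this, choose $x_j\in\Omega_{\rm sw}(K_j)$ with $x_j\to x$. On a fixed small neighborhood of the segment, $\mathrm{sat}(a_j^\top\phi(\sigma))\ge\eta'$ for some $\eta'>0$ and all large $j$. Run the plant from $x_j$ at the third point in (15). While the solution remains in this neighborhood,
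$$\sigma(t)=x_j-s_j(t)v_\ell+\Delta_j(t),\qquad s_j(0)=0,\quad\dot s_j\ge j\eta',\quad\|\Delta_j(t)\|\le\sqrt n\,t.$$
For large $j$, $s_j$ therefore reaches $s$ within time $s/(j\eta')$, before the solution leaves the neighborhood.

The state at that time lies in $\Omega_{\rm sw}(K_j)$, because every continuation of the parameter signal is admissible from $x_j$. These states converge to $x-sv_\ell$, which proves (16).

Some $x\in\mathcal S$ has $a^\top x>0$. If $a^\top v_\ell\le0$, then (16) would make $\mathcal S$ unbounded. So $a^\top v_\ell>0$. By (16), closedness and symmetry, the projection $I-v_\ell a^\top/(a^\top v_\ell)$ maps $\mathcal S$ into itself. It then also maps $\mathcal D$ into itself.

*Step 4: the limit is an ellipsoid.* The projections of rank $n-1$ that map $\mathcal D$ into itself form a compact set. By density, every line $\mathbb Rv$ is the kernel of one of them. Its transpose projects onto $v^\perp$ and has norm one in the norm dual to that of $\mathcal D$. By the Blaschke–Kakutani theorem, $\mathcal D=M\mathbb B$ for some invertible $M$.

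Since $\mathcal D$ lies in the cube, the rows of $M$ have norm at most $1$. Hence $|\det M|\le1$ and $\mathrm{vol}\,\mathcal D\le\omega_n$. Moreover, the average of $\|M^{-1}z\|^2$ over $z\in\{\pm1\}^n$ is
$$\|M^{-1}\|_F^2\ge n|\det M|^{-2/n}\ge n.$$
So $\mathcal D$ does not contain $(\sqrt n-\varepsilon)^{-1}\mathcal Z$. This contradicts both alternatives in Step 2. ∎

### E. Exploiting constant parameters

The matrix $B$ in [1] is constant, but a common certificate cannot use this fact. The gain from Theorem 3(a) does better when $B$ is constant.

**Theorem 4.** For a plant (3), let $P$ satisfy (14) and let $\varepsilon>0$. For all sufficiently large $k$, the gain $K=-k\Psi^\top P$ satisfies
$$\Omega(K)\supset(2n^{1/4}-1+\varepsilon)^{-1}\mathcal Z.$$

*Proof.* Fix $B\in\mathcal B$ and $\sigma(0)\in\mathcal Z$, and put $w=\|\sigma\|_P$. Then $w(0)\le\sqrt n$. The initial state and all velocities lie in the same convex set $\mathcal Z_B$, so $\sigma(t)/(1+t)\in\mathcal Z_B$. Hence $h_B(P\sigma)\ge w^2/(1+t)$. For $\delta<1$, (6) gives
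$$\dot w\le-(1-\delta)\max\Big\{1,\frac w{1+t}\Big\}$$
until the origin is reached.

The second term of the maximum gives $w\le n^{(1+\delta)/4}$ at time $n^{1/4}-1$. The first term then bounds the reaching time by
$$n^{1/4}-1+\frac{n^{(1+\delta)/4}}{1-\delta}.$$
This bound does not depend on $B$ and tends to $2n^{1/4}-1$ as $k\to\infty$. The inclusion follows by homogeneity. ∎

Since $\sqrt n-(2n^{1/4}-1)=(n^{1/4}-1)^2>0$, in every dimension $n\ge3$ there are plants on which this gain has a smaller inclusion loss than any common certificate can establish for any gain.

## IV. Numerical Results

### A. Example 1: An optimal gain for the underwater vehicle

The vehicle model of [1], taken from [3], has saturation level $30$ and
$$B=\frac1{290}\,D\begin{bmatrix}1&1&1&1\\1&-1&-1&1\\-1&1&-1&1\end{bmatrix}\mathrm{diag}(g_1,1,g_3,1),$$
where $D=\mathrm{diag}(\sqrt2/2,\sqrt2/2,0.35)$ and $g_1,g_3\in[1/2,1]$. By Theorem 1, sector certificates cover at most $\pi/6\approx52\%$ of the volume of $\mathcal Z$. We show that the following gain, in the units of [1], covers all of it:

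$$K=-\frac{290}{6}\begin{bmatrix}3&2&-3\\3&-4&3\\3&-2&-3\\3&4&3\end{bmatrix}D^{-1}.\tag{17}$$

Normalize the inputs, reverse the signs of the last two, and put $x=\frac{290}{30}D^{-1}\sigma$. Then $\dot x=\sum_\ell g_\ell v_\ell\,\mathrm{sat}(u_\ell)$, where
$$v_1=(1,1,-1),\quad v_2=(1,-1,1),\quad v_3=(-1,1,1),\quad v_4=(-1,-1,-1).$$
These vectors sum to zero, and the smallest gains are $\underline g=(\frac12,1,\frac12,1)$.

Define $\xi_\ell=v_\ell^\top x/4-x_2/12$. Then $x=\sum_\ell\xi_\ell v_\ell$ and $\sum_\ell\xi_\ell/\underline g_\ell=0$, and (17) becomes $u_\ell=-2\xi_\ell/\|\sigma\|$.

We have $\sigma\in s\mathcal Z$ exactly when some $c$ satisfies $|\xi_\ell-c|\le s\underline g_\ell$ for all $\ell$. Intervals that meet pairwise have a common point, so the norm with unit ball $\mathcal Z$ is
$$V=\max_{i\ne j}\frac{\xi_i-\xi_j}{\underline g_i+\underline g_j}.$$

Take $s=V$ and any maximizing pair $(i,j)$. Then $\xi_i=c+V\underline g_i$ and $\xi_j=c-V\underline g_j$. In the identity $0=6c+\sum_\ell(\xi_\ell-c)/\underline g_\ell$, the terms $i$ and $j$ cancel, so $|c|\le V/3$. Hence $\xi_i\ge V/6$ and $\xi_j\le-V/6$.

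The triangle inequality gives $\|\sigma\|\le3\cdot\frac{30}{290}\sqrt{1+0.35^2}\,V<V/3$. Thus actuators $i$ and $j$ both saturate, and $\dot\xi_i-\dot\xi_j=-(g_i+g_j)$. It follows that $\dot V\le-1$ and $\Omega_{\rm sw}(K)=\Omega(K)=\mathcal Z$. From every initial state, no controller has a smaller worst-case reaching time.

### B. Example 2: The row bound cannot be dropped

Take $n=m=1$, $B=1$ and saturation level $1$. In the variables of [1], the values
$$X=\tfrac14,\quad Z=-\tfrac25,\quad Y=S=\tfrac1{10},\quad\mu=\tfrac45,\quad\tilde Q=\tfrac5{16},\quad\rho=\tfrac15,\quad\varphi=4$$
satisfy all the printed LMIs. They would certify reaching time $1/5$ from $|\sigma|\le1/4$, which is impossible because $|\dot\sigma|\le1$.

Here $|K-L|=2$. The discrepancy arises because the inclusion LMI of [1] bounds $(K-L)\sigma/\sqrt{\|\sigma\|}$, whereas the sector inequality is used with $(K-L)\sigma/\|\sigma\|$.

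## V. Conclusion

For known plants, the sector condition always loses a factor of order at least $\sqrt n$ in volume radius, and a saturating UVC gain comes within an absolute constant of time-optimal control. For uncertain actuator gains and $n\ge3$, common Lyapunov functions have worst-case inclusion loss exactly $\sqrt n$. Using the constancy of the parameters reduces this loss to at most $2n^{1/4}-1+\varepsilon$.

Three points remain open. We have not determined the best constant in Theorem 2. The plant in Theorem 3(b) is selected by compactness and allows complete actuator failures, so we obtain no bound on its number of actuators. Finally, we do not claim that the exponent $1/4$ in Theorem 4 is optimal.
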